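# SPARSE RECOVERY WITHOUT DEMODULATION: THE SHARP THRESHOLD FOR FINDING THE ACTIVE ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-stationary blind demodulation, $J$ of the $M$ atoms of a dictionary are active, and each is multiplied by its own unknown waveform from a known $K$-dimensional subspace. The guarantees available for general subspaces use more than $KJ$ measurements, even when only the support is sought. We ask how many measurements it takes just to identify the active atoms. For a Gaussian dictionary, Gaussian modulations and any orthonormal subspace basis with rows of equal norm, we determine the threshold, including its leading constant, for arbitrary amplitudes and noise level. We assume that $K$ and the number of measurements per subspace dimension are at least polylogarithmic in $M$. Above the threshold a polynomial-time algorithm succeeds, and below it every estimator fails. With equal amplitudes and no noise, the threshold is asymptotically $J\sqrt{2K}(\sqrt{\log M}+\sqrt{\log J})$. At that sample size the waveforms cannot be estimated appreciably better than by zero.

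*Index Terms*— Support recovery, blind demodulation, sharp threshold, multiuser detection, random matrices

## 1. INTRODUCTION

### 1.1. Motivation

Xie, Wakin and Tang [1, 2] study the observation

$$y=\sum_{j=1}^M c_j\,\mathrm{diag}(Bh_j)\,a_j+\zeta\in\mathbb C^N. \tag{1.1}$$

Here $a_1,\dots,a_M$ are the columns of a known dictionary $A$, the known matrix $B\in\mathbb C^{N\times K}$ spans the possible waveforms, and $\zeta$ is noise. The support $T=\{j:c_j\neq0\}$ has $J$ elements. They show that $\ell_{2,1}$ minimization recovers every product $c_jh_j$ from noiseless data once $N$ exceeds $KJ$ by logarithmic factors. There are $KJ$ unknowns, so little room is left for improvement.

This count concerns the waveforms. A receiver that only has to decide which users are transmitting does not need them. We therefore separate the two halves of the problem: *how many measurements does sparse recovery need if demodulation is not required?*

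When $N<KJ$, incorrect supports can fit the data exactly, so a uniqueness argument cannot answer this question. The amplitudes also matter, even without noise. The active atoms cannot all be cancelled, and strong atoms may hide weak ones.

### 1.2. Contributions and Related Work

We give an explicit threshold $N_*$ for exact support recovery. A polynomial-time algorithm succeeds with $(1+\varepsilon)N_*$ measurements, and no estimator succeeds with $(1-\varepsilon)N_*$. The dynamic range of the amplitudes is unrestricted. The threshold is the same for every admissible $B$, including the partial DFT matrix used in [1]. Up to logarithmic factors, the upper bound also holds for deterministic waveforms with bounded peaks.

Support recovery in (1.1) was studied in [3] through the group lasso. That analysis allows arbitrary waveforms and coherent subspaces, but still uses more than $KJ$ measurements.

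The closest results are those of Ramesh, Murthy and Tyagi [4, 5]. They observe $K$ jointly sparse vectors through independent random matrices, which is the real version of (1.1) with piecewise constant waveforms. For comparable amplitudes they obtain, in our notation, the order $N\asymp J\sqrt{K\log M}$. The square-root dependence on $K$ in that case is theirs. We add general subspaces, the exact constant, and matching bounds for every amplitude profile. Second-order statistics also identify large supports in multiple measurement vector problems [6, 7].

Several ingredients come from other settings. The load function (2.2) is the effective bandwidth formula of Tse and Hanly [8]. The factor $\sqrt{\log M}+\sqrt{\log J}$ is familiar from variable selection in sequence models [9], and selection of groups is treated in [10]. Removing interference before thresholding is used in [11]. Our first step is block orthogonal matching pursuit [12], analyzed with a coupling like that of [13]. The random matrix input is from [14]. The main difficulty is that our filter must be learned from the same data that it tests, since sample splitting can lose the constant. We handle this by adding a little noise and conditioning on its sum with the tested atom.

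Section 2 defines the threshold and the algorithm. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Put $\Phi_j=\mathrm{diag}(a_j)B$ and $x_j=c_jh_j$, so that $y=\sum_j\Phi_jx_j+\zeta$. The amplitudes $c_j\ge0$ are deterministic. The entries of $A$ are independent real standard Gaussians, and $\zeta\sim\mathcal{CN}(0,\eta^2I/N)$ with $\eta\ge0$. We call the modulations *Gaussian* if $h_j\sim\mathcal{CN}(0,I/K)$. All these variables are independent.

Write $L=N/K$, $\ell=\log M$ and $\kappa=\sqrt{2\ell/K}$, and let $b_n$ be the $n$-th column of $B^H$. Throughout, we assume

$$B^HB=I,\quad \|b_n\|^2=1/L,\quad N<M,\quad 1\le J\le M/2,\quad \min(K,L)\ge\ell^{C_0}, \tag{2.1}$$

where $C_0$ is a sufficiently large absolute constant. The row condition holds whenever the coherence $\mu_{max}$ of [1] equals 1. Limits are taken as $M\to\infty$, with $\varepsilon$ and $\delta$ fixed and all other parameters arbitrary.

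For $\nu>0$ define the load

$$\mathcal N(\nu)=K\Big(\sum_{j\in T}\frac{c_j^2}{c_j^2+\nu}+\frac{\eta^2}{\nu}\Big). \tag{2.2}$$

The function $\mathcal N(\nu)$ decreases, while $\nu\mathcal N(\nu)$ increases. With the nonzero amplitudes ordered as $c_{(1)}\le\dots\le c_{(J)}$, set

$$\nu_*=\min_{1\le k\le J}\frac{c_{(k)}^2\sqrt{K/2}}{\sqrt{\log M}+\sqrt{\log k}},\qquad N_*=\mathcal N(\nu_*). \tag{2.3}$$

The algorithm uses a family of linear filters. For weights $w\in[0,\infty]^M$, let

$$\theta_j=\frac{w_j}{1+w_j},\qquad \lambda_w=1-\frac1L\sum_j\theta_j,\qquad G_w=\Big(\lambda_wI+\sum_jw_j\Phi_j\Phi_j^H\Big)^{-1}. \tag{2.4}$$

An infinite weight has $\theta_j=1$, and the inverse is then understood as a limit with $\lambda_w$ fixed. Explicitly, let $\Pi$ project onto the orthogonal complement of the ranges of the $\Phi_j$ with $w_j=\infty$, and let $H=\sum_{w_j<\infty}w_j\Phi_j\Phi_j^H$. For $\lambda_w>0$,

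$$G_w=\Pi(\lambda_wI+\Pi H\Pi)^{-1}\Pi,\qquad 0\preceq G_w\preceq I/\lambda_w,\qquad G_w(\lambda_wI+H)G_w=G_w. \tag{2.5}$$

The filtered observation and the score of atom $j$ are

$$p_w=G_wy,\qquad Z_j(w)=\|\Phi_j^Hp_w\|^2-\|p_w\|^2/L. \tag{2.6}$$

**Algorithm.** The parameters are $\nu>0$ and $\delta\in(0,1/10)$. The algorithm aborts if $\lambda_w$ ever falls below $\delta$.

0. Divide $y$ by $\sqrt\nu$ and add independent $\mathcal{CN}(0,\delta I/K)$ noise. Set $w=0$.
1. While $\max_j\|\Phi_j^Hp_w\|^2>\ell^3$, set $w_j=\infty$ for the smallest maximizing index.
2. Using the scores at the end of Step 1, replace every zero weight $w_j$ by $(Z_j-1/\ell)_+$, rounded down to a multiple of $1/M$.
3. Recompute the scores and return $\hat T=\{j: w_j>0\text{ or }Z_j(w)\ge(1+\delta)\kappa\}$.

Step 1 cancels very strong atoms, Step 2 partially suppresses moderate ones, and Step 3 detects the rest. There are at most $L+1$ iterations, so the number of arithmetic operations is polynomial in $M$, whatever the amplitudes.

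## 3. MAIN RESULTS

Theorems 3.1 and 3.2 establish the threshold. Theorem 3.3 treats deterministic waveforms. In each, (2.1) holds and $\varepsilon\in(0,1/2]$.

**Theorem 3.1.** *(Achievability) Let the modulations be Gaussian. If*

$$(1+3\delta)\nu\le\nu_*\quad\text{and}\quad\mathcal N(\nu)\le(1-3\delta)N, \tag{3.1}$$

*then the algorithm returns $\hat T=T$ with probability tending to 1. In particular, this holds whenever $N\ge(1+\varepsilon)N_*$, with $\delta=\varepsilon/12$ and $\nu=\nu_*/(1+3\delta)$.*

**Theorem 3.2.** *(Converse) Let the modulations be Gaussian, and place the $J$ amplitudes at uniformly random distinct locations. If $N\le(1-\varepsilon)N_*$, then $\mathbb P(\hat T=T)\to0$ for every estimator, even one that knows $\eta$ and the list of amplitudes.*

**Theorem 3.3.** *(Fixed modulations) Let the $h_j$ be deterministic unit vectors with $\|Bh_j\|_\infty\le\ell/\sqrt N$. There is an absolute constant $C_1$ such that, if $\nu\le c_{(1)}^2\sqrt K/\ell^{C_1}$ and $N\ge(1+\varepsilon)\mathcal N(\nu)$, then Steps 0 and 1 with $\delta=\varepsilon/12$, followed by thresholding, recover $T$ with probability tending to 1.*

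If all amplitudes equal $c$, then

$$N_*=(1+o(1))\,(J+\eta^2/c^2)\,\sqrt{2K}\,\big(\sqrt{\log M}+\sqrt{\log J}\big). \tag{3.2}$$

Without noise this is $o(KJ)$, and demodulation is impossible at this sample size. Indeed, even given $T$, one observes at most $N$ linear functionals of an isotropic Gaussian vector in $\mathbb C^{KJ}$. The mean squared error of any estimate of $(x_j)_{j\in T}$ is therefore at least $1-N/(KJ)$ times that of the zero estimate.

For general amplitudes, (2.2) assigns each atom its own cost. Up to an absolute constant factor, atom $j$ uses

$$\min\Big\{K,\ \frac{c_j^2}{c_{(1)}^2}\sqrt{K\log M}\Big\}$$

measurements. The weakest atom costs about $\sqrt{K\log M}$, and no atom costs more than the $K$ dimensions needed to cancel it.

## 4. PROOFS

### 4.1. Conventions and Tools

We write $X\prec Y$ if $X\le C_\delta\ell^CY$, where $C$ is absolute and $C_\delta$ depends only on $\delta$. The symbol $\Delta$ denotes a deterministic bound, changing from line to line, such that $\Delta\prec\min(K,L)^{-c}$ for an absolute $c>0$. Only finitely many such bounds occur, and we choose $C_0$ so that each is at most $\ell^{-5}$ for large $M$.

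An event holds *with high probability* (whp) if it fails with probability $O(M^{-a})$ for every fixed $a$. All such bounds below are uniform, so polynomially many of these events may be intersected.

We use Gaussian concentration, the Gaussian Poincaré inequality, hypercontractivity, McDiarmid's inequality, and the following results.

**(T1)** (Hanson–Wright [15].) Let $p,q\in\mathbb C^N$ be centered and jointly Gaussian as real vectors, with covariance norms at most $\sigma_p^2$ and $\sigma_q^2$. For fixed $f\in\mathbb C^N$, with probability at least $1-4e^{-t}$,

$$\Big|\sum_nf_n(p_nq_n-\mathbb Ep_nq_n)\Big|\le C\sigma_p\sigma_q\big(\|f\|_2\sqrt t+\|f\|_\infty t\big).$$

**(T2)** ([16, Lemma 1].) Let $\xi$ have independent centered real Gaussian entries of variance at most 1. For a real matrix $\Gamma$, put $Q=\|\Gamma\xi\|^2-\mathbb E\|\Gamma\xi\|^2$. Each of $Q$ and $-Q$ exceeds $2\|\Gamma\|_4^2\sqrt s+2\|\Gamma\|^2s$ with probability at most $e^{-s}$. Here $\|\cdot\|_4$ is the Schatten 4-norm.

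**(T3)** ([14, Theorems 2.1 and 2.8].) Let $Y=Y_0+\sum_{i\ge1}g_iY_i$, with Hermitian $d\times d$ coefficients and independent standard Gaussians $g_i$. Suppose that the $Y_i$, $i\ge1$, are orthogonal in the trace inner product, with $\|Y_i\|_F\le v$ and $\|\sum_{i\ge1}Y_i^2\|\le1$. Put

$$Y_{\rm free}=Y_0\otimes1+\sum_iY_i\otimes(l_i+l_i^*),$$

where the $l_i$ are the creation operators on the full Fock space with vacuum $\Omega$. Thus $l_i^*l_k=1_{i=k}$ and $l_i^*\Omega=0$. With probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within $C(v^{1/2}\log^{3/4}d+vt)$ of that of $Y_{\rm free}$. Moreover, for $\omega>0$, the matrix $\mathbb E(Y-\mathrm i\omega)^{-1}$ is within $v^2\omega^{-5}$ in norm of the compression of $(Y_{\rm free}-\mathrm i\omega)^{-1}$ to $\mathbb C^d\otimes\Omega$.

### 4.2. The Filters Have Nearly Unit Diagonal

**Proposition 1.** *Let $w$ be deterministic with $\lambda_w\ge0$, and write $G=G_w$.*

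*(i) If $\lambda_w\ge\delta$ or $\max_j\theta_j\le1-\delta$, then whp $G$ exists, $\|G\|\le C_\delta$, and $\max_n|G_{nn}-1|\le\Delta$.*

*(ii) If $\lambda_w\ge\delta$, then $\sum_n|G_{nn}-1|\le\Delta N+\delta^{-1}\sqrt{2Nt}$ with probability at least $1-e^{-t}$.*

*(iii) If $0\le d_j\le1/\ell$ are deterministic and $\sum_jd_j\le L$, then whp $\|\sum_jd_j\Phi_j\Phi_j^H\|\le\sum_jd_j/L+o(1)$.*

*Proof.* Let $\Psi=[\sqrt{\theta_1}\Phi_1\ \cdots\ \sqrt{\theta_M}\Phi_M]$ and $\Theta=\mathrm{diag}(\theta)\otimes I_K$. By (2.1), $\mathbb E\Psi\Psi^H=(1-\lambda_w)I$ and $\mathbb E\Psi^H\Psi=\Theta$. Set

$$Y=\begin{bmatrix}\lambda_wI&\Psi\\ \Psi^H&\Theta-I\end{bmatrix},\qquad \Xi=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

Whenever $Y$ is invertible, block elimination shows that $G$ is the upper left block of $Y^{-1}$. As a function of the entries of $A$, the matrix $Y$ satisfies (T3) with $v^2=2/L$ and $d\le2M^2$.

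We factor the free operator, in the manner of Lehner [17]. Put $V=\sum_iY_i\otimes l_i$. The two expectations above give $\Xi+V^*\Xi V=Y_0$, so

$$Y_{\rm free}=(I+\Xi V)^*\,\Xi\,(I+\Xi V).$$

The operator $V$ is block off-diagonal, with block norms $\sqrt{\max_j\theta_j}$ and $\sqrt{1-\lambda_w}$. Hence $\|\Xi V\|\le1$ and $\|(\Xi V)^2\|\le\sqrt{1-\delta}$. The Neumann series gives $\|Y_{\rm free}^{-1}\|\le16/\delta^2$. Since $V^*$ annihilates $\mathbb C^d\otimes\Omega$, the compression of $Y_{\rm free}^{-1}$ is $\Xi$.

By (T3) with $t=\ell$, whp $\|Y^{-1}\|\le C_\delta$. Take $\omega=L^{-1/6}$. The second part of (T3) and the resolvent identity give

$$\|\mathbb E(Y-\mathrm i\omega)^{-1}-\Xi\|\le C_\delta\omega.$$

Each entry of $(Y-\mathrm i\omega)^{-1}$ is Lipschitz in $A$ with constant $v\omega^{-2}=\sqrt2\,\omega$, so whp it is within $\ell\omega$ of its mean. Also, whp $\|Y^{-1}-(Y-\mathrm i\omega)^{-1}\|\le C_\delta\omega$. This proves (i).

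For (ii), part (i) and $0\preceq G\preceq I/\delta$ give $\mathbb E\sum_n|G_{nn}-1|\le\Delta N$. For finite weights, changing one row of $A$ changes only one row and one column of $G^{-1}$. It therefore changes $G$ by a matrix of rank at most 2 and norm at most $1/\delta$. The same holds for infinite weights by taking limits. The sum thus changes by at most $2/\delta$, and McDiarmid's inequality applies.

For (iii), take $\theta_j=d_j$ and replace $Y_0$ by zero. Then $\|Y_{\rm free}\|\le\ell^{-1/2}+(\sum_jd_j/L)^{1/2}$, and (T3) bounds $\|\Psi\|$. □

### 4.3. Estimates Uniform over the Weights

In Sections 4.3 and 4.4 we assume $\mathcal N(\nu)\le(1-3\delta)N$. The symbols $y,c_j,x_j,\zeta,\eta$ now refer to the model after Step 0. Thus

$$\sum_j\frac{c_j^2}{1+c_j^2}+\eta^2\le(1-2\delta)L,\qquad\eta^2\ge\delta L. \tag{4.1}$$

Call $h_j$ *spread* if $|\|h_j\|^2-1|\le\ell/\sqrt K$ and $\|Bh_j\|_\infty\le\ell/\sqrt N$. This holds by assumption in Theorem 3.3, and whp for all $j$ in the Gaussian case.

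We define two deterministic families of weights. Let $\mathcal W_1$ consist of all $w\in\{0,\infty\}^M$ with $\lambda_w\ge\delta$. Put $d_j=\min(c_j^2,1/\ell)$. Let $\mathcal W_2$ consist of all $w$ such that, for every $j$:

- if $c_j^2<1/(2\ell)$, then $w_j=0$;
- if $w_j=\infty$, then $c_j^2\ge\ell$;
- if $w_j<\infty$, then $w_j\in[0,\ell^3]\cap M^{-1}\mathbb Z$ and $|w_j+d_j-c_j^2|\le c_j^2/\ell$.

By (4.1), at most $(2\ell+1)L$ indices have $c_j^2\ge1/(2\ell)$. Both families therefore have $\exp(O(L\ell^2))$ elements.

For $w\in\mathcal W_2$ we have $\theta_j+d_j\le(1+1/\ell)^3c_j^2/(1+c_j^2)$. This is immediate for infinite weights. For finite weights it follows from

$$\theta_j+d_j\le(1+d_j)^2\frac{w_j+d_j}{1+w_j+d_j}.$$

Summing and using (4.1) gives

$$\lambda_w\ge\delta+\Big(\eta^2+\sum_jd_j\Big)\Big/L\qquad(w\in\mathcal W_2). \tag{4.2}$$

Let $\mathcal W=\mathcal W_1$ for fixed modulations, and $\mathcal W=\mathcal W_1\cup\mathcal W_2$ for Gaussian modulations. Define

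$$E_w=\frac1L\Big(\eta^2+\sum_{w_j=0}c_j^2\Big).$$

We always have $E_w\ge\delta$, and $E_w\le2$ on $\mathcal W_2$.

Next we split each column of $A$ into two parts. Fix $j$ and condition on all modulations. Put $u=Bx_j$ and $r=\Phi_jx_j+\zeta$, and write $a_j=m_j+\xi_j$ with $m_j=\mathbb E[a_j\mid r]$. Gaussian regression gives

$$m_j(n)=\frac{2\,\mathrm{Re}(\bar u_nr_n)}{\eta^2/N+2|u_n|^2},\qquad \rho_n:=\mathrm{Var}\,m_j(n)=\frac{2|u_n|^2}{\eta^2/N+2|u_n|^2}. \tag{4.3}$$

The vector $\xi_j$ has independent entries of variance $1-\rho_n$. It is independent of the collection formed by $y$, $m_j$ and the other columns of $A$. If $h_j$ is spread, then $\rho_n\prec c_j^2/L$, because of the noise added in Step 0.

For $p\in\mathbb C^N$, define the real-linear map $\Gamma_p:\mathbb R^N\to\mathbb C^K\cong\mathbb R^{2K}$ by $\Gamma_pa=\sum_na(n)p_nb_n$. Then

$$\Phi_j^Hp=\Gamma_pa_j,\qquad\|\Gamma_p\|_F^2=\|p\|^2/L,\qquad\|\Gamma_p\|\le\|p\|_\infty. \tag{4.4}$$

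In particular, $\|\Gamma_p\|$ and $\|\Gamma_p\|_4$ are $L^{-1/2}$-Lipschitz in $p$.

**Proposition 2.** *Whp the following hold for all $w\in\mathcal W$, with $p=p_w$.*

*(a) $\|\Gamma_p\|^2\prec E_w/K$.*

*(b) $\|\Gamma_pm_j-x_j\|\le\Delta c_j\sqrt{E_w}$ whenever $w_j=0$.*

*(c) If $w\in\mathcal W_1$, then $|\langle p,y\rangle-LE_w|\le\Delta LE_w$. Also, for every set $U$ of at most $L$ indices of zero weight,*

$$\Big|\sum_{j\in U}\big(\langle\Phi_j^Hp,x_j\rangle-c_j^2\big)\Big|\le\Delta LE_w.$$

*(d) If the modulations are Gaussian and $w\in\mathcal W_2$, then $2\|\Gamma_p\|_4^4\le(1+o(1))/K$.*

*Proof.* We apply every tail bound with $t=L\ell^3$, which permits unions of $\exp(O(L\ell^2))$ events. By Proposition 1, whp

$$\sum_n|(G_w)_{nn}-1|\le\Delta N\ \text{ for all }w\in\mathcal W,\qquad\Big\|\sum_jd_j\Phi_j\Phi_j^H\Big\|\le\frac1L\sum_jd_j+\delta. \tag{4.5}$$

Since $\|G_w\|\le1/\delta$, the first bound also holds with the summands squared.

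Fix $w$ and write $G=G_w$. For (a)–(c), condition on the $a_j$ with $w_j>0$ and on the $h_j$ with $w_j=0$. We may assume that these $h_j$ are spread, that $G$ obeys the diagonal bound in (4.5), and that $\|\sum_{w_j>0}d_j\Phi_j\Phi_j^H\|\le2$. Each of these properties depends only on the conditioned variables.

The vector $p$ is now centered Gaussian, with three contributions:

- Atoms of infinite weight contribute zero.
- The noise and the atoms of zero weight sum to a vector $y'$ with independent entries and $\mathbb E|y_n'|^2\le\ell^2E_w/K$. They contribute $Gy'$.
- The remaining atoms occur only for $w\in\mathcal W_2$ and satisfy $c_j^2\le2(w_j+d_j)$. By (2.5), they contribute covariance at most $2(G+2G^2)/K$.

Hence $\sigma_p^2\prec E_w/K$.

(a) We have $\mathbb E\|\Gamma_p\|\le\mathbb E\|p\|_\infty\prec\sigma_p$. Gaussian concentration bounds the deviation by $\sigma_p\sqrt{2t/L}\prec\sigma_p$.

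(b) Since $\mathbb E[y'_km_j(n)]=1_{k=n}u_n$, the mean of $\Gamma_pm_j$ is $\sum_nG_{nn}u_nb_n$. Its distance from $x_j=B^Hu$ is at most

$$\|u\|_\infty\Big(\sum_n|G_{nn}-1|^2\Big)^{1/2}\le\Delta c_j.$$

For a unit vector $h\in\mathbb C^K$, apply (T1) with $q=m_j$ and $f=\overline{Bh}$. Here $\|f\|_2=1$, $\|f\|_\infty\le L^{-1/2}$ and $\sigma_q\prec c_j/\sqrt L$. The deviation of $\langle\Gamma_pm_j,h\rangle$ is therefore $\prec\sigma_pc_j$.

Split the $K$ coordinates into $O(1+K/L)$ groups of size at most $L$. In each group, let $h$ range over a $\frac12$-net of the unit sphere with at most $5^{2L}$ points. Summing squares over the groups bounds the deviation of $\Gamma_pm_j$ by

$$\prec\sigma_pc_j\sqrt{1+K/L}\prec c_j\sqrt{E_w}\sqrt{1/K+1/L}.$$

(c) Here $\langle p,y\rangle=\langle p,y'\rangle$. Apply (T1) with $f_n=1$, taking $\bar q=y'$ or $\bar q=\sum_{j\in U}\Phi_jx_j$. The deviation is $\prec(E_w/K)\sqrt{NL}=LE_w/\sqrt K$. The mean is $\sum_nG_{nn}\mathbb E|q_n|^2$. By (4.5) and spreadness, it is within $\Delta LE_w$ of $LE_w$ or $\sum_{j\in U}c_j^2$, respectively.

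(d) Condition instead on a matrix $A$ satisfying (4.5). Then $p\sim\mathcal{CN}(0,R)$. For finite weights, $c_j^2\le(w_j+d_j)/(1-1/\ell)$. Thus (4.2), (4.5) and (2.5) give

$$R\preceq\frac{G}{(1-1/\ell)K}.$$

The Gram matrix of $\Gamma_p$ has entries $\mathrm{Re}(\bar p_np_kb_n^Hb_k)$. By Wick's formula and the identity $\sum_k|b_n^Hb_k|^2=1/L$,

$$2\,\mathbb E\|\Gamma_p\|_4^4\le\sum_{n,k}|b_n^Hb_k|^2\big(R_{nn}R_{kk}+3|R_{nk}|^2\big)\le\frac1L\sum_nR_{nn}^2+\frac{3\|R\|_F^2}{L^2}\le\frac{1+o(1)}K.$$

By Gaussian concentration, the deviation of $\|\Gamma_p\|_4$ is $\prec K^{-1/2}$, which is $o(K^{-1/4})$. □

### 4.4. Analysis of the Algorithm

The uniform estimates control $\Gamma_pm_j$. We control $\Gamma_p\xi_j$ through independence.

For each $j$, run the algorithm on the same $y$ with column $j$ withheld. The states of this run are independent of $\xi_j$ given the modulations. As long as the actual run has $w_j=0$, the two runs have the same state, including after Step 2.

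For each of the at most $L+3$ states of the withheld run, (4.4) gives

$$Z_j=\|\Gamma_pm_j\|^2+2\,\mathrm{Re}\langle\Gamma_pm_j,\Gamma_p\xi_j\rangle-\frac1L\sum_n\rho_n|p_n|^2+Q_j, \tag{4.6}$$

where $Q_j=\|\Gamma_p\xi_j\|^2-\mathbb E_{\xi_j}\|\Gamma_p\xi_j\|^2$. Condition on the modulations, $y$, $m_j$ and the other columns. The second term is then centered Gaussian with standard deviation at most $2\|\Gamma_pm_j\|\|\Gamma_p\|$, and (T2) applies to $Q_j$.

Take a union bound over $j$ and these states, and then apply Proposition 2(a) and (b). Whp, at every such state in $\mathcal W$:

- the first term differs from $c_j^2$ by at most $\Delta E_wc_j^2$;
- the second has size $\prec E_wc_jK^{-1/2}\le E_wK^{-1/4}(c_j^2+K^{-1/2})$;
- the third has size at most $2K\|\Gamma_p\|^2\max_n\rho_n\prec E_wc_j^2/L$.

We also have $\|\Gamma_p\|_4^2\le\sqrt{2K}\|\Gamma_p\|^2$. Hence whp, at every state $w\in\mathcal W$ of the actual run and for every $j$ with $w_j=0$,

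$$|Z_j-c_j^2-Q_j|\le\Delta E_w(c_j^2+K^{-1/2}),\qquad|Q_j|\prec E_wK^{-1/2}. \tag{4.7}$$

**Proposition 3.** *There is an absolute constant $C_1$ such that whp Step 1 selects only atoms with $c_j^2\ge\ell$, and at its end every unselected atom satisfies*

$$|Z_j-c_j^2|\le\Delta c_j^2+\tfrac14\ell^{C_1}K^{-1/2}. \tag{4.8}$$

*Proof.* Let $T_1=\{j:c_j^2\ge\ell\}$. By (4.1),

$$|T_1|\le(1-\delta)L,\qquad \eta^2+\sum_{j\notin T_1}c_j^2\le(1+\ell)L.$$

Suppose inductively that the selected set $S$ lies in $T_1$. Then $\lambda_w=1-|S|/L\ge\delta$, so $w\in\mathcal W_1$. Since $G_w=\Pi/\lambda_w$, we have $\|p\|^2=\langle p,y\rangle/\lambda_w$. Proposition 2(c) and (4.7) give

$$\|\Phi_j^Hp\|^2\le(1+\Delta)E_w/\lambda_w+\ell\qquad(j\notin T_1). \tag{4.9}$$

If $E_w\le\ell^2$, this is below $\ell^3$, so no atom outside $T_1$ is selected.

If $E_w>\ell^2$, put $U=T_1\setminus S$. Then $\sum_{j\in U}c_j^2=(1-o(1))LE_w$ and $|U|\le(1-\delta)\lambda_wL$. By Proposition 2(c) and Cauchy–Schwarz,

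$$(1-o(1))LE_w\le\sqrt{|U|LE_w}\,\max_{j\in U}\|\Phi_j^Hp\|.$$

Consequently,

$$\max_{j\in U}\|\Phi_j^Hp\|^2\ge\frac{(1-o(1))E_w}{(1-\delta)\lambda_w}. \tag{4.10}$$

This exceeds the bound in (4.9), so any atom selected next lies in $T_1$. The induction is complete.

When Step 1 stops, either $E_w\le\ell^2$, or (4.10) forces $E_w\le\ell^3$. Now (4.7) gives (4.8). □

*Proof of Theorem 3.3.* The hypothesis implies $\mathcal N(\nu)\le(1-3\delta)N$. After rescaling, every active atom has $c_j^2\ge\ell^{C_1}K^{-1/2}$. By Proposition 3, whp $T$ consists exactly of the selected atoms and those with $Z_j>\frac12\ell^{C_1}K^{-1/2}$. □

*Proof of Theorem 3.1.* By Proposition 3, the scores used in Step 2 satisfy $|Z_j-c_j^2|\le\Delta(1+c_j^2)$. They are at most $\ell^3$ by the stopping rule. Since $(c_j^2-1/\ell)_++d_j=c_j^2$, whp the final weights lie in $\mathcal W_2$. In particular, the algorithm does not abort, and every atom of positive weight is active.

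For an atom of zero weight, the final state agrees with that of the withheld run. The norm bounds in Proposition 2(a) and (d), applied to the withheld run, are events independent of $\xi_j$ given the modulations. Therefore (T2) shows the following. Outside one common event of vanishing probability, for each $j$ and each prescribed $s\le4\ell$, the event

$$w_j=0\quad\text{and}\quad|Q_j|>\sqrt{2s/K}+o(\kappa)$$

has probability at most $2e^{-s}$.

For an inactive atom, take $s=(1+\delta)\ell$. By (4.7), its score is at most $(\sqrt{1+\delta}+o(1))\kappa<(1+\delta)\kappa$. The failure probabilities sum to at most $2M^{-\delta}$.

For the $k$-th weakest active atom, (3.1) gives, in rescaled units,

$$c_{(k)}^2\ge(1+3\delta)\sqrt{2/K}\,\big(\sqrt\ell+\sqrt{\log k}\big).$$

Take $\sqrt s=\sqrt{\log k}+\delta\sqrt\ell$. If this atom has zero weight, (4.7) makes its score at least $(1+2\delta-o(1))\kappa$, so it is detected. These failure probabilities sum to at most $2M^{-\delta^2}\sum_{k\le J}1/k=o(1)$.

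The last assertion of the theorem follows from $\mathcal N(\nu_*/(1+3\delta))\le(1+3\delta)N_*$. □

### 4.5. Proof of Theorem 3.2

We show that deleting some weak atom reduces the likelihood too little for its location to be identified. We return to the model of Section 2 and take $\delta=\varepsilon/2$.

*Reduction.* Reveal the locations of the atoms with $c_j^2>\nu_*/\varepsilon$, and lower their squared amplitudes to $\nu_*/\varepsilon$. This can only help the estimator, which could simulate the missing Gaussian components itself. The new load satisfies

$$\widetilde{\mathcal N}(\nu_*)\ge\frac{N_*}{1+\varepsilon}\ge\frac N{1-\varepsilon^2}.$$

Let $\nu>\nu_*$ solve $\widetilde{\mathcal N}(\nu)=N$. Since $\nu\widetilde{\mathcal N}(\nu)$ increases, $\nu_*\le(1-\varepsilon^2)\nu$.

Rescale so that $\nu=1$, and set $w_j=c_j^2$. Then $\theta_j\le1-\delta$ and $\lambda_w=\eta^2/L$. Given $A$ and the locations, $y\sim\mathcal{CN}(0,G^{-1}/K)$ with $G=G_w$, and Proposition 1(i) applies.

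*A group of weak atoms.* Label the active atoms in increasing order of amplitude, and put $\gamma_i=c_i^2/\kappa$. Let $k_*$ attain the minimum in (2.3). The first $k_*$ atoms were not revealed, and each satisfies

$$\gamma_i\le(1-\varepsilon^2)\big(1+\sqrt{\log k_*/\ell}\big).$$

If $\gamma_1\le1/2$, let $\mathcal I=\{1\}$. Otherwise, by the pigeonhole principle, choose a set $\mathcal I$ of at least $k_*/(2\ell+1)$ of these atoms whose values $\gamma_i$ differ by at most $1/\ell$.

Put $\gamma=\max_{i\in\mathcal I}\gamma_i$ and $\alpha=\log|\mathcal I|/\ell$. In both cases $-1/2\le\gamma-\sqrt\alpha\le1-\varepsilon^2+o(1)$. Hence, for large $M$,

$$(\gamma-\sqrt\alpha)^2\le1-\varepsilon^2. \tag{4.11}$$

*Near orthogonality.* We claim that whp

$$\|\Phi_i^HG\Phi_j-1_{i=j}I\|_F\le\Delta\sqrt K\qquad(i,j\in\mathcal I). \tag{4.12}$$

Whp $\|\Phi_i\|\le\|a_i\|_\infty\le\ell$ for all $i$. Delete the terms of atoms $i$ and $j$ from $G^{-1}$, and call the inverse of the result $G'$. Since $c_i^2,c_j^2\le2\kappa$, whp $G'$ exists and $\|G'-G\|\le\Delta$. It therefore suffices to prove (4.12) for $G'$, which is independent of $a_i$ and $a_j$.

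Condition on a matrix $G'$ with $\|G'\|\le C_\delta$ and $\max_n|G'_{nn}-1|\le\Delta$. The matrix

$$\Phi_i^HG'\Phi_j=\sum_{n,k}a_i(n)a_j(k)G'_{nk}b_nb_k^H$$

has mean $1_{i=j}\sum_nG'_{nn}b_nb_n^H$, which is within $\Delta$ of $1_{i=j}I$ in operator norm. Its total variance is at most $2\|G'\|_F^2/L^2\prec K/L$. Hypercontractivity with exponent $\ell^2$ proves the claim.

*Likelihood ratios.* Let $\mathcal A$ be the event on which (4.12) and the norm bounds on $G$ and the $\Phi_i$ hold. Condition on $A$ and the locations, within $\mathcal A$. Then $z=\sqrt K\,G^{1/2}y$ is standard complex Gaussian. For $i\in\mathcal I$, put

$$F_i=c_i^2G^{1/2}\Phi_i\Phi_i^HG^{1/2},\qquad R_i=(I-F_i)^{-1}-I.$$

We have $\|F_i\|\le\Delta$ and $\mathrm{Tr}(F_iF_j)=c_i^2c_j^2\|\Phi_i^HG\Phi_j\|_F^2$. By (4.12), it follows that $\|R_i-F_i\|_F\le\Delta$ and

$$\mathrm{Tr}(R_iR_j)=\mathrm{Tr}(F_iF_j)+o(1)=2\gamma^2\ell\,1_{i=j}+O(1). \tag{4.13}$$

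Without atom $i$, the covariance of $z$ would be $I-F_i$. The likelihood ratio $\Lambda_i$ of the true model against that model therefore satisfies

$$\log\Lambda_i=\log\det(I-F_i)+z^HR_iz=\gamma^2\ell-W_i+O(1), \tag{4.14}$$

where $W_i=\mathrm{Tr}\,R_i-z^HR_iz$. Here we applied $\frac f{1-f}+\log(1-f)=\frac12f^2(1+O(f))$ to the eigenvalues of $F_i$.

*The smallest ratio.* We compare $W$ with an independent vector $g$ of independent $N(0,2\gamma^2\ell)$ variables, using the interpolation method of [18]. For smooth $\varphi$ with bounded derivatives, Gaussian integration by parts gives

$$\mathbb E[W_i\varphi(W)]=\sum_j\mathbb E[\tau_{ij}\partial_j\varphi(W)],\qquad\tau_{ij}=\mathrm{Re}\langle R_iz,R_jz\rangle.$$

The variable $\tau_{ij}$ has mean $\mathrm{Tr}(R_iR_j)$ and variance at most $\|R_i\|^2\|R_j\|_F^2\le\Delta$. By (4.13) and hypercontractivity with exponent $\ell$,

$$\mathbb E\max_{i,j}|\tau_{ij}-2\gamma^2\ell\,1_{i=j}|=O(1).$$

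Let $\varphi(x)=\ell^{-1/2}\log\sum_{i\in\mathcal I}e^{\sqrt\ell\,x_i}$. This function is within $\sqrt\ell$ of $\max_ix_i$, and $\sum_{i,j}|\partial_{ij}\varphi|\le2\sqrt\ell$. Thus

$$\frac{d}{ds}\mathbb E\,\varphi\big(\sqrt s\,W+\sqrt{1-s}\,g\big)=\frac12\sum_{i,j}\mathbb E\big[(\tau_{ij}-2\gamma^2\ell\,1_{i=j})\,\partial_{ij}\varphi\big]=O(\sqrt\ell).$$

Integrating over $s\in[0,1]$ gives

$$\mathbb E\max_iW_i=\mathbb E\max_ig_i+O(\sqrt\ell)=2\gamma\sqrt\alpha\,\ell+O(\sqrt\ell).$$

By the Poincaré inequality, $\mathrm{Var}(\max_iW_i)\le2\,\mathbb E\max_i\tau_{ii}=O(\ell)$. Combining this with (4.14) and (4.11), with probability tending to 1,

$$\min_{i\in\mathcal I}\Lambda_i\le M^{\gamma^2-2\gamma\sqrt\alpha+o(1)}\le\Lambda_*:=M^{1-\alpha-\varepsilon^2/2}. \tag{4.15}$$

*Change of measure.* Let $\mathbb P_i$ be the law in which $A$ and the locations are drawn as before, but atom $i$ is omitted from $y$. Under $\mathbb P_i$, given the data and all other locations, the location of atom $i$ is uniform over $M-J+1$ positions. Hence $\mathbb P_i(\hat T=T)\le2/M$. By (4.15),

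$$\mathbb P(\hat T=T)\le o(1)+\sum_{i\in\mathcal I}\mathbb P(\mathcal A,\ \hat T=T,\ \Lambda_i\le\Lambda_*)\le o(1)+\frac{2|\mathcal I|\Lambda_*}{M}=o(1)+2M^{-\varepsilon^2/2}.$$

This tends to zero. □

## 5. CONCLUSION

In the non-stationary model, finding the active atoms can take far fewer measurements than demodulating them. For Gaussian modulations, (2.3) gives the sharp threshold for every amplitude profile and noise level, and a polynomial-time algorithm with a suitably chosen scale parameter attains it. The results are asymptotic, and we have not optimized the exponent $C_0$. They do not cover subspaces with unequal row norms, or values of $K$ or $N/K$ below the polylogarithmic range. For deterministic waveforms we have proved only an upper bound, with a logarithmic loss.
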